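# Adaptive Risk-Aware Submodular Maximization with Independent Outcomes: How to Replan and How Often

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot team selects elements under a matroid constraint, observes their random outcomes, and may revise the selections it has not yet made. We study how to maximize the Conditional-Value-at-Risk (CVaR) of a monotone submodular utility when the outcomes are independent. Let $\alpha$ be the risk level and $L=1+\ln(1/\alpha)$. We first show that a suitably tuned greedy policy attains the CVaR of the best fully adaptive policy, at the same risk level, within a factor $O(\log 2L)$. We then determine the cost of limited replanning when each element's outcomes are totally ordered, as in vehicle assignment and sensor selection with failures. With $r$ plans, the worst-case loss factor is $1+\sqrt L/r$ if observations may interrupt a plan, and $1+\sqrt{L/r}$ if they may not. Both expressions are tight up to factors polynomial in $\log 2L$. Event triggering therefore saves a quadratic number of plans. The policies can be tuned by simulation, up to an additive sampling error. The limited-replanning policies also need an oracle for exponential moments of the utility.

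**Index Terms**—conditional value at risk, adaptive submodular maximization, matroids, event-triggered replanning.

## I. Introduction

Robot teams often commit resources before knowing how well they will perform. Two examples are:

- *Vehicle assignment:* send several vehicles to each demand location, because any one of them may be late.
- *Sensor selection:* place sensors with overlapping views, because any one of them may fail.

In both, the utility has diminishing returns and the feasible choices form a matroid. A safety-critical user cares about the worst $\alpha$-fraction of scenarios, which CVaR measures [2].

Observations help such a user. If the first vehicle sent to a location succeeds, the others reserved for it can go elsewhere. Replanning is costly, however. Zhou and Tokekar [1, Problem 2] posed the problem of obtaining high risk-aware utility with few replanning steps. They proposed an event-triggered heuristic and evaluated it in simulation.

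We study this problem for independent outcomes and irrevocable selections. We show how to replan, how many plans are needed, and how much triggering saves.

**Related work.** Under arbitrary correlations, Maehara [3] showed that the best CVaR of a single set is hard to approximate within any factor. One response is to optimize over portfolios of sets [4]–[6]. Another is the Sequential Greedy Algorithm of [1], whose guarantee against the best fixed set has an additive loss proportional to $1/\alpha-1$.

The closest result for our model concerns expected utility, the case $\alpha=1$. Asadpour and Nazerzadeh [7] proved that adaptive greedy is a $1/2$-approximation over a matroid, and that a fixed set attains a $1-1/e$ fraction of the adaptive optimum. Golovin and Krause [8] generalized adaptive greedy, and Tang [9] studied worst-case utility. We know of no published multiplicative CVaR guarantee against adaptive policies that covers every risk level.

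Limited adaptivity has been studied for expected cost and expected utility [10]–[12]. Our event-triggered plans correspond to the rounds of Agarwal, Assadi and Khanna [10] and of Ghuge, Gupta and Nagarajan [11].

Several of our tools are classical. Exponential scores come from risk-sensitive control [13] and effective bandwidths [14]. Linear upper bounds and matroid exchange underlie the usual greedy analysis [15]. Lemma 3 uses the FKG inequality [16], in the way that log-supermodularity is preserved under averaging [17].

**Contributions.** Write $L=1+\ln(1/\alpha)$ and $J=\lceil\log_2 4L\rceil$, so that $J$ grows like $\log\log(1/\alpha)$. All results assume independent outcomes.

- We give the Exponential Greedy Algorithm (EGA). Over any matroid, a suitably tuned EGA is within a factor $O(J)$ of the optimal adaptive CVaR (Theorem 1).
- For totally ordered outcomes, we give policies that use at most $r$ plans. They lose a factor $O(J^3(1+\sqrt L/r))$ with event triggering and $O(J^3(1+\sqrt{L/r}))$ without it (Theorem 2).
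- We prove that both trade-offs are optimal up to a power of $J$, even for vehicle assignment with unlimited computation (Theorem 3).

**Organization of the paper.** Sections II and III give the background and the problem. Section IV presents EGA, and Section V treats limited replanning. Section VI concludes. The proofs are in the appendix.

## II. Background and Preliminaries

Calligraphic letters denote sets. We write $\mathcal S+e$ for $\mathcal S\cup\{e\}$ and $w(\mathcal S)$ for $\sum_{e\in\mathcal S}w(e)$. Marginal values are $F(\mathcal A\mid\mathcal R)=F(\mathcal A\cup\mathcal R)-F(\mathcal R)$. We set $e^{-\lambda\cdot\infty}=0$ for all $\lambda\ge0$. Constants in $O(\cdot)$ are absolute.

### A. Matroids

Let $(\mathcal X,\mathcal I)$ be a matroid, without loss of generality loop-free. An element $e\notin\mathcal S$ is *available* at $\mathcal S$ if $\mathcal S+e\in\mathcal I$. For weights $w\ge0$ and $\mathcal S\in\mathcal I$, let

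$$\Theta_w(\mathcal S)=\max\{w(\mathcal O):\mathcal O\cap\mathcal S=\emptyset,\ \mathcal S\cup\mathcal O\in\mathcal I\}.$$

We use three standard facts.

**Lemma 1.**

(a) Given an ordered base $e_1,\dots,e_k$, every base can be ordered as $o_1,\dots,o_k$ with $o_i$ available at $\{e_1,\dots,e_{i-1}\}$.

(b) If $w'\le w<\infty$, then $\Theta_w(\mathcal S)-\Theta_{w'}(\mathcal S)\le\Theta_w(\emptyset)-\Theta_{w'}(\emptyset)$.

(c) Let $w<\infty$, and put $g(e)=\Theta_w(\mathcal S)-\Theta_w(\mathcal S+e)$ for available $e$. Then $g(e)\ge w(e)$. Also $g(\mathcal O)\le\Theta_w(\mathcal S)$ whenever $\mathcal O\cap\mathcal S=\emptyset$ and $\mathcal S\cup\mathcal O\in\mathcal I$.

### B. Risk measures

For a random utility $Z\ge0$, define the *shortfall* $D(\tau)=\mathbb E[(1-Z/\tau)_+]$. It is nondecreasing in $\tau$ and at most $\Pr[Z<\tau]$. The mean of the worst $\alpha$-fraction of $Z$ is [2]

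$$\mathrm{CVaR}_\alpha=\sup_{\tau>0}\ \tau\bigl(1-D(\tau)/\alpha\bigr),\qquad \alpha\in(0,1].\tag{1}$$

We call $Z$ *safe at $s$* if $D(s)\le e^{-L}=\alpha/e$.

## III. Problem Formulation and Case Studies

### A. Problem Formulation

Each element $e\in\mathcal X$ has a random outcome $y_e$ in a finite set $\Omega_e$. These sets are disjoint, with union $\Omega$. The outcomes are independent and their distributions are known.

Selecting $\mathcal S$ gives utility $F(y_{\mathcal S})$, where $y_{\mathcal S}=\{y_e:e\in\mathcal S\}$ and $F:2^\Omega\to[0,\Gamma]$ is normalized, monotone and submodular. We access $F$ and $\mathcal I$ through value and independence queries.

A *policy* $\pi$ repeatedly selects an available element and observes its outcome. Let $Z$ be its final utility and $D_\pi$ its shortfall. Let $\mathrm{OPT}$ be the largest $\mathrm{CVaR}_\alpha$ of any policy.

A *plan* is a list of elements, computed from the observations so far and then selected in order.

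- An *event-triggered* policy may abandon its plan after any observation and compute a new one.
- A *scheduled* policy must finish each plan before computing the next.

**Problem 1.** Given $\alpha$ and an integer $r\ge1$, maximize $\mathrm{CVaR}_\alpha$ over event-triggered, or scheduled, policies that use at most $r$ plans on every run.

The outcomes are *ordered* if each $\Omega_e$ has a total order such that $F(\mathcal A+a+a')=F(\mathcal A+a')$ for all $\mathcal A$ and all $a\le a'$ in $\Omega_e$. Only Section V needs this assumption.

### B. Case Studies

Both case studies of [1] have ordered outcomes.

*1) Mobility-on-demand.* Elements are demand–vehicle pairs, and each vehicle is used at most once. An outcome is the pair's arrival utility. The function $F$ sums, over the demands, the largest arrival utility obtained.

*2) Environment monitoring.* Elements are sensor positions, subject to a cardinality bound. An outcome is failure or success, and $F$ is the area seen by the working sensors.

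## IV. Algorithm and Analysis

### A. Exponential Greedy Algorithm

For $x:\Omega\to[0,\infty]$ and $\lambda\ge0$, define

$$w_{x,\lambda}(e)=-\ln\mathbb E\,e^{-\lambda x(y_e)},\qquad W_x(\lambda)=\max_{\mathcal O\in\mathcal I}w_{x,\lambda}(\mathcal O).$$

Both are nondecreasing in $x$ and $\lambda$. Given a target $s>0$ and observed outcomes $\mathcal R$, put

$$x^{\mathcal R}(a)=\begin{cases}F(a\mid\mathcal R)&\text{if }F(a\mid\mathcal R)<s,\\ \infty&\text{otherwise.}\end{cases}$$

> **Algorithm 1: EGA$(s,\lambda)$**
> 1. Set $\mathcal S\leftarrow\emptyset$ and $\mathcal R\leftarrow\emptyset$.
> 2. While some element is available at $\mathcal S$:
>    - Select an available $e$ that maximizes $w_{x^{\mathcal R},\lambda}(e)$.
>    - Observe $y_e$. Add $e$ to $\mathcal S$ and $y_e$ to $\mathcal R$.

Each step takes $O(|\Omega|)$ queries. The two parameters are tuned offline in three stages.

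*a) Choosing targets.* Let $\kappa=94(J+1)$. For an accuracy $\epsilon\in(0,\Gamma]$, try $s=\tau/\kappa$ for each $\tau\in\{\Gamma,\Gamma/2,\dots\}$ with $\tau\ge\epsilon/2$.

*b) Choosing rates.* For each $s$, try $\lambda=2^j/(2s)$ for $j=0,\dots,J$.

*c) Picking the best pair.* Simulate each candidate and return the one with the largest estimate of $s(1-D(s)/\alpha)$.

### B. Performance Analysis of EGA

**Theorem 1.** Suppose the outcomes are independent. For every matroid and every $\alpha\in(0,1]$, some pair $(s,\lambda)$ satisfies

$$\mathrm{CVaR}_\alpha(\mathrm{EGA}(s,\lambda))\ \ge\ \frac{\mathrm{OPT}}{376\,(J+1)}.$$

With probability at least $1-\zeta$, the tuning finds a pair that meets this bound up to an additive $\epsilon$. It takes time polynomial in $|\Omega|$, $1/\alpha$, $\Gamma/\epsilon$ and $\log(1/\zeta)$.

The proof turns unlucky runs of EGA into upper bounds on every policy. An *$s$-certificate* is a pair $(b,x)$, with *offset* $b\ge0$ and $x:\Omega\to[0,s)\cup\{\infty\}$, such that

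$$F(\mathcal A)\le b+x(\mathcal A)\qquad\text{for all }\mathcal A\subseteq\Omega .$$

By submodularity, $(F(\mathcal R),x^{\mathcal R})$ is an $s$-certificate. Two $s$-certificates *merge* into the $s$-certificate $(b+b',\min\{x,x'\})$. To see this, split $\mathcal A$ according to which of $x$ and $x'$ is smaller, and use subadditivity of $F$.

The next lemma says that a certificate with small weight at $J+1$ rates limits every adaptive policy.

**Lemma 2.** Let $u\ge s$ and $\lambda_j=2^j/u$. Let $(b,x)$ be an $s$-certificate with

$$W_x(\lambda_j)\le L+8\cdot2^j\qquad(j=0,\dots,J).\tag{2}$$

Let $\tau\ge2b+46(J+1)u$, and let $\pi$ be a policy with $D_\pi(\tau)<\alpha$. Then:

(i) $W_x(\lambda_0)>L-3$.

(ii) If $(b_0,x_0)$ is an $s$-certificate with $b_0\le b$, $x_0\ge x$ and $E:=W_{x_0}(\lambda_0)+\lambda_0b_0\le L$, then $D_\pi(\tau)\ge e^{-E}$.

Part (ii) loses no constant factor in the shortfall. This is why our guarantees hold at the same risk level as the benchmark.

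## V. Risk-Aware Maximization with Few Plans

EGA replans after every observation. We now assume ordered outcomes and limit the number of plans.

### A. Planning Ahead

A plan must account for outcomes that it has not yet seen. Fix observations $\mathcal R$, thresholds $0<\delta\le s$, and rates $\lambda,\mu>0$. Put $G=F(\cdot\mid\mathcal R)$.

An outcome $a$ is *small* if $G(a)<\delta$, and *large* otherwise. Let $h(a)=0$ for small $a$ and $h(a)=x^{\mathcal R}(a)$ for large $a$. Put $c(e)=w_{h,\lambda}(e)$.

Let $\mathbb E^\circ$ denote expectation with every outcome conditioned on being small. Under $\mathbb E^\circ$, an element that is never small receives a worthless dummy outcome. For $\mathcal T\subseteq\mathcal X$, define

$$\rho(\mathcal T)=-\ln\mathbb E^\circ e^{-\mu G(y_{\mathcal T})},\qquad z_{\mathcal T}(a)=-\frac1\mu\ln\frac{\mathbb E^\circ e^{-\mu G(y_{\mathcal T}+a)}}{\mathbb E^\circ e^{-\mu G(y_{\mathcal T})}}.$$

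Let $x_{\mathcal T}$ equal $z_{\mathcal T}$ on small outcomes and $h$ on large ones.

**Lemma 3.** For ordered outcomes, $(F(\mathcal R)+\rho(\mathcal T)/\mu,\ x_{\mathcal T})$ is an $s$-certificate, and $x_{\mathcal T}$ is nonincreasing in $\mathcal T$. For $e\notin\mathcal T$, put $d(e)=\rho(\mathcal T+e)-\rho(\mathcal T)$. Then $0\le d(e)\le\mu\delta$, and

$$w_{x_{\mathcal T},\lambda}(e)\le\begin{cases}c(e)+d(e)&\text{if }\lambda\le\mu,\\ c(e)+1.6(\lambda/\mu)\,d(e)&\text{if }\mu\delta\le1.\end{cases}\tag{3}$$

The planner takes a scale $u$, a rate $\lambda=2^j/u$ with $0\le j\le J$, and an $s$-certificate $(b,x)$. Set

$$\Theta=\Theta_{w_{x,\lambda}},\qquad \Phi=W_x(\lambda)-L,\qquad \Delta=\frac{\Phi}{4J+4},\qquad\mu=2\lambda.$$

It chooses elements whose weight nearly pays for the matroid capacity that they use.

> **Algorithm 2: Plan$(\mathcal S,\mathcal R)$**
> 1. Start with an empty list, a working copy of $\mathcal S$, and an empty *segment* $\mathcal T$.
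> 2. While $\Theta(\mathcal S)>\Phi/4$:
>    - Let $w'=w_{\min\{x,x_{\mathcal T}\},\lambda}$ and $g(e)=\Theta(\mathcal S)-\Theta(\mathcal S+e)$.
>    - Find an available $e$ with $g(e)>0$ and $w'(e)\ge(1-\Delta/\Theta(\mathcal S))\,g(e)$. If there is none, report *blocked*.
>    - Append $e$ to the list, and add it to $\mathcal S$ and $\mathcal T$.
>    - If $\rho(\mathcal T)\ge2\lambda u$, *close* the segment and reset $\mathcal T\leftarrow\emptyset$.

*a) Event-triggered policy.* Set $\delta=u/(8r+4\sqrt L)$ and $s=r\delta$. Trigger a new plan when an outcome is large, or when a closed segment $\mathcal T$ finishes with $G(y_{\mathcal T})\ge\delta$. Stop when the utility reaches $s$ or a plan ends without a trigger. Every trigger gains at least $\delta$, so at most $r$ plans are used.

*b) Scheduled policy.* Set $\delta=s=u/(8+4\sqrt{L/r})$. If $\lambda s\le1/2$, execute the first plan in full and stop. Otherwise, cut every plan after $m=\lceil4L/(r\lambda u)\rceil$ closed segments, and stop after $r$ plans or when $\Theta(\mathcal S)\le\Phi/4$.

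Both policies stop if the planner is blocked. A blocked run supplies a better certificate, which we merge in before trying again. This refinement happens offline.

**Lemma 4.** Suppose that $W_x(\lambda)\le8L$ and $\Phi>8\lambda u$. For either policy:

(i) $\Pr[Z<s\text{ and the run is not blocked}]\le e^{-L}/2$.

(ii) Every blocked run yields an $s$-certificate $(b',x')$ with $b'\le2u$ and $W_{\min\{x,x'\}}(\lambda)\le W_x(\lambda)-\Delta$.

### B. The Trade-off between Risk and Replanning

**Theorem 2.** Suppose the outcomes are independent and ordered. For every matroid, $\alpha\in(0,1]$ and $r\ge1$, there are policies with at most $r$ plans that achieve

$$\mathrm{CVaR}_\alpha\ge\frac{\mathrm{OPT}}{O\bigl(J^3(1+\sqrt L/r)\bigr)}\quad\text{(event-triggered)},$$

$$\mathrm{CVaR}_\alpha\ge\frac{\mathrm{OPT}}{O\bigl(J^3(1+\sqrt{L/r})\bigr)}\quad\text{(scheduled)}.$$

Given an exact oracle for $\rho$ and $z_{\mathcal T}$, such policies can be found with the additive error, success probability and polynomial running time of Theorem 1.

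For mobility-on-demand, this oracle takes polynomial time. The expectations factor over the demands, and each factor involves only a maximum of independent variables.

**Theorem 3.** For every $\alpha\le1/2$ and $r\ge1$, there are mobility-on-demand instances with independent $0/1$ arrival utilities and $\mathrm{OPT}>0$ on which, respectively:

(i) every event-triggered policy with at most $r$ plans has $\mathrm{CVaR}_\alpha\le O(r\sqrt{J/L})\,\mathrm{OPT}$;

(ii) every scheduled policy with at most $r$ plans has $\mathrm{CVaR}_\alpha\le O(\sqrt{rJ/L})\,\mathrm{OPT}$.

Up to powers of $J$, matching full adaptivity therefore takes $\sqrt L$ event-triggered plans or $L$ scheduled plans in the worst case. Neither number depends on the size of the team.

## VI. Conclusion and Discussion

For independent outcomes, a greedy policy approximates the optimal adaptive CVaR within a factor that is doubly logarithmic in $1/\alpha$. For ordered outcomes, $r$ event-triggered plans have the same worst-case value as $r^2$ scheduled plans, up to powers of that factor. This supports the use of triggering in [1].

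We do not know whether an efficient policy achieves an absolute constant at every risk level. We also do not know the exact power of $J$ in Theorem 2, or whether that theorem needs ordered outcomes. Our model excludes correlated delays and the rerouting of vehicles that are already dispatched. We have not optimized the constants or run experiments.

## Appendix

We use one elementary estimate. If $0\le Y\le\delta$ and $\mu\delta\le1$, then

$$-\ln\mathbb Ee^{-\lambda Y}\le\lambda\mathbb EY\le1.6(\lambda/\mu)\bigl(-\ln\mathbb Ee^{-\mu Y}\bigr).\tag{4}$$

The first step is Jensen's inequality. The second follows from $-\ln\mathbb Ee^{-\mu Y}\ge\mathbb E[1-e^{-\mu Y}]\ge(1-1/e)\mu\mathbb EY$.

Lower bounds on probabilities and shortfalls are preserved by mixing policies. We therefore prove them for deterministic policies.

### Proof of Lemma 1

For (a), choose $o_i$ for $i=k,\dots,1$. The $i$ unlisted elements form an independent set larger than $\{e_1,\dots,e_{i-1}\}$, so one of them is available.

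For (b) and (c), the matroid greedy algorithm gives

$$\Theta_w(\mathcal S)=\int_0^\infty\bigl(\operatorname{rank}(\mathcal S\cup\{e:w(e)>v\})-|\mathcal S|\bigr)\,dv.$$

Submodularity of the rank, applied under the integral, gives (b). It also gives $g(\mathcal O)\le\Theta_w(\mathcal S)-\Theta_w(\mathcal S\cup\mathcal O)\le\Theta_w(\mathcal S)$. Finally, $e$ together with any extension of $\mathcal S+e$ extends $\mathcal S$, so $g(e)\ge w(e)$. ∎

### Proof of Lemma 2

We treat two cases together.

- *Case A:* $W_x(\lambda_0)\le L-3$. Put $(b_0,x_0)=(b,x)$.
- *Case B:* $W_x(\lambda_0)>L-3$, and $(b_0,x_0)$ is as in (ii).

**A change of measure.** Run $\pi$ under a modified law $Q$, in stages $0,\dots,J$. Put $x_j=x$ for $j\ge1$. In stage $j$, a selected element $e$ receives outcome $a$ with probability

$$\Pr[y_e=a]\exp\bigl(w_{x_j,\lambda_j}(e)-\lambda_jx_j(a)\bigr).$$

All weights here are finite, and outcomes with $x_j(a)=\infty$ never occur. A stage is completed when the sum of its $x_j$-values reaches $22u$. That sum is then at most $23u$. A run *overflows* if it completes stage $J$, and we cut it off there.

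Let $\Lambda$ be the ratio of a run's true probability to its $Q$-probability. Then $\ln\Lambda$ is the sum of the terms $\lambda_jx_j(y_e)$, minus the total weight of the selected elements.

Given the history at the start of stage $J$, the same formula bounds the $Q$-probability of overflow by $\exp(W_x(\lambda_J)-22\cdot2^J)\le1/2$. A run that does not overflow has $Z\le b+23(J+1)u\le\tau/2$.

**Runs that end in stage $j\ge1$.** In Case A, the total weight is at most $W_x(\lambda_j)$. In Case B, let $\mathcal S$ be the elements selected in stage 0. By Lemma 1(b) and $x\le x_0$, the total weight is at most

$$\begin{aligned}w_{x_0,\lambda_0}(\mathcal S)+\Theta_{w_{x,\lambda_j}}(\mathcal S)&\le w_{x_0,\lambda_0}(\mathcal S)+\Theta_{w_{x,\lambda_0}}(\mathcal S)+W_x(\lambda_j)-W_x(\lambda_0)\\&\le W_{x_0}(\lambda_0)+W_x(\lambda_j)-W_x(\lambda_0)\\&\le W_x(\lambda_j)+3.\end{aligned}$$

The values in the completed stage $j-1$ contribute at least $22u\lambda_{j-1}=11\cdot2^j$ to $\ln\Lambda$. By (2), in both cases,

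$$\ln\Lambda\ge3\cdot2^j-L-3\ge3-L.$$

Hence $\Lambda(1-Z/\tau)\ge e^{3-L}/2\ge2\alpha$.

**Runs that end in stage 0.** In Case A, $\Lambda(1-Z/\tau)\ge e^{3-L}/2\ge\alpha$.

In Case B, let $V$ be the sum of the $x_0$-values. Then $Z\le b_0+V\le\tau/2$, so $1-Z/\tau\ge e^{-2Z/\tau}\ge e^{-\lambda_0(b_0+V)}$. Also $\Lambda\ge e^{\lambda_0V-W_{x_0}(\lambda_0)}$. Thus $\Lambda(1-Z/\tau)\ge e^{-E}$.

**Conclusion.** Let $q$ be the $Q$-probability of ending in stage 0. Runs that end later without overflow have $Q$-probability at least $(1-q)/2$.

In Case A we obtain $D_\pi(\tau)\ge\alpha$, a contradiction. This proves (i). In Case B we obtain $D_\pi(\tau)\ge qe^{-E}+(1-q)\alpha\ge\min\{e^{-E},\alpha\}$. Since $D_\pi(\tau)<\alpha$, this proves (ii). ∎

### Proof of Theorem 1

**One candidate.** Run EGA$(s,\lambda)$, and let $\mathcal R$ be its final outcome set. If $Z<s$, every observed increment is below $s$ and every selected weight is finite.

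For a selected element $e$ of finite weight $w$, the factor $\exp(w-\lambda x^{\mathcal R'}(y_e))$ has conditional mean one, where $\mathcal R'$ is the current outcome set. Weights only decrease as outcomes are added. So, by Lemma 1(a) and the greedy rule, the selected weights sum to at least $W_{x^{\mathcal R}}(\lambda)$. Multiplying the factors gives

$$\mathbb E\bigl[\mathbf 1\{Z<s\}\exp\bigl(W_{x^{\mathcal R}}(\lambda)-\lambda Z\bigr)\bigr]\le1.\tag{5}$$

**Comparing shortfalls.** Fix $s$, and let $u=2s$ and $\tau=\kappa s$. Let $\pi^\star$ be a policy with $D_{\pi^\star}(\tau)<\alpha$. We claim that some candidate $\pi$ satisfies

$$D_\pi(s)\le\max\{\alpha/e,\ D_{\pi^\star}(\tau)\}.\tag{6}$$

Suppose that no candidate is safe at $s$. For each $j\ge1$, (5) gives a set $\mathcal R_j$ with $F(\mathcal R_j)<s$ and $W_{x^{\mathcal R_j}}(\lambda_j)<L+\lambda_js$.

For $j=0$, choose $\mathcal R_0$ to minimize $W_{x^{\mathcal R}}(\lambda_0)+\lambda_0F(\mathcal R)$ subject to $F(\mathcal R)<s$. Call the minimum $E$. Since $(1-Z/s)_+\le\mathbf 1\{Z<s\}e^{-2\lambda_0Z}$, (5) shows that EGA$(s,\lambda_0)$ has $D(s)\le e^{-E}$. In particular, $E<L$.

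Merge the certificates of $\mathcal R_0,\dots,\mathcal R_J$. The result has offset at most $(J+1)s$ and satisfies (2). Lemma 2(ii) gives $D_{\pi^\star}(\tau)\ge e^{-E}$, which proves (6).

**Approximation bound.** Assume $\mathrm{OPT}>0$. Let $\pi^\star$ be optimal, and let $\tau^\star\in[\mathrm{OPT},\Gamma]$ attain (1). For any $\tau\in[\tau^\star/2,\tau^\star]$, monotonicity of the shortfall gives $\tau(1-D_{\pi^\star}(\tau)/\alpha)\ge\mathrm{OPT}/2$. By (6),

$$s\bigl(1-D_\pi(s)/\alpha\bigr)\ge(1-1/e)\frac{\mathrm{OPT}}{2\kappa}\ge\frac{\mathrm{OPT}}{4\kappa}.\tag{7}$$

By (1), the left side is at most the CVaR of $\pi$.

**Computational time.** If $\mathrm{OPT}<\epsilon$, the additive guarantee is trivial. Otherwise the grid contains a suitable $\tau$. There are $O(J\log(2\Gamma/\epsilon))$ candidates. Each score in (7) is the mean of a variable whose range has length at most $\Gamma/\alpha$. By Hoeffding's inequality, polynomially many simulations estimate all scores within $\epsilon/2$, with probability at least $1-\zeta$. ∎

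### Proof of Lemma 3

The FKG inequality [16] states the following. Suppose that a probability mass function $p$ on a finite distributive lattice satisfies $p(v\vee v')p(v\wedge v')\ge p(v)p(v')$. Then $\mathbb E_p[\phi\psi]\ge\mathbb E_p\phi\;\mathbb E_p\psi$ for all nondecreasing $\phi$ and $\psi$.

The possible vectors $y_{\mathcal T}$ form a product of chains. Adding to $y_{\mathcal T}$ all outcomes below its entries changes no value of $G$. Under this identification, join and meet become union and intersection. Hence $G(y_{\mathcal T})$ is submodular on the lattice, and $G(a\mid y_{\mathcal T})$ is nonincreasing in $y_{\mathcal T}$.

Let $p$ be the law of $y_{\mathcal T}$ under $\mathbb E^\circ$, reweighted by $e^{-\mu G(y_{\mathcal T})}$. It satisfies the FKG condition, and

$$e^{-\mu z_{\mathcal T}(a)}=\mathbb E_p\,e^{-\mu G(a\mid y_{\mathcal T})}.$$

In particular, $0\le z_{\mathcal T}(a)\le G(a)$.

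**The certificate.** For every $\mathcal A\subseteq\Omega$, monotonicity, submodularity and FKG give

$$e^{-\mu G(\mathcal A)}\ge e^{-\rho(\mathcal T)}\,\mathbb E_p\prod_{a\in\mathcal A}e^{-\mu G(a\mid y_{\mathcal T})}\ge e^{-\rho(\mathcal T)-\mu z_{\mathcal T}(\mathcal A)}.$$

Apply this to the small outcomes of a set, and bound the contribution of each large outcome $a$ by $G(a)\le h(a)$. Since $F\le F(\mathcal R)+G$, we obtain the stated certificate.

**Monotonicity.** For $e\notin\mathcal T$, let $\phi(y_{\mathcal T})$ be the $\mathbb E^\circ$-average of $e^{-\mu G(y_e\mid y_{\mathcal T})}$ over $y_e$. This function is nondecreasing. By submodularity and FKG,

$$e^{-\mu z_{\mathcal T+e}(a)}\ge\frac{\mathbb E_p[\phi\,e^{-\mu G(a\mid y_{\mathcal T})}]}{\mathbb E_p\phi}\ge e^{-\mu z_{\mathcal T}(a)}.$$

**The weights.** We have $d(e)=-\ln\mathbb E^\circ e^{-\mu z_{\mathcal T}(y_e)}\in[0,\mu\delta]$. Splitting the expectation into large and small outcomes gives

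$$\mathbb Ee^{-\lambda x_{\mathcal T}(y_e)}\ge e^{-c(e)}\,\mathbb E^\circ e^{-\lambda z_{\mathcal T}(y_e)}.$$

Monotonicity in the rate proves the first line of (3), and (4) proves the second. ∎

### Proof of Lemma 4

Write $W=W_x(\lambda)$. Both policies have $\delta\le s\le u/8$ and $\lambda u\ge1$.

**Blocked runs.** Suppose the planner is blocked at $(\mathcal S,\mathcal T)$. Then $w'(e)\le(1-\Delta/\Theta(\mathcal S))g(e)$ for every available $e$. This includes elements with $g(e)=0$, because $w'\le w_{x,\lambda}\le g$.

Lemma 1(c) gives $\Theta_{w'}(\mathcal S)\le\Theta(\mathcal S)-\Delta$. Lemma 1(b) then gives $\Theta_{w'}(\emptyset)\le W-\Delta$. Take $x'=x_{\mathcal T}$. Either policy may be stopped between plans once its utility reaches $s$, so we may assume $F(\mathcal R)<s$. Since $\rho(\mathcal T)<2\lambda u$, the offset in Lemma 3 is at most $s+u$. This proves (ii).

**Weight collected.** For each selected element, let $c,d,w',g$ and $\Theta$ take the values they had when it was appended to its plan. Suppose a run reaches $\Theta(\mathcal S)\le\Phi/4$.

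The values $g$ telescope to at least $W-\Phi/4$. Every step starts with $\Theta>\Phi/4$, so

$$\sum g/\Theta\le1+\ln(4W/\Phi)\le1+\ln4L\le J+1.$$

The selection rule therefore gives

$$\sum w'\ge W-\Phi/4-(J+1)\Delta=L+\Phi/2.\tag{8}$$

**One event-triggered plan.** Let $\gamma$ be the utility gained during the plan. Let $K$ be the sum of $c+(1-\delta/u)d$ over its executed elements. We claim that, given the earlier history,

$$\mathbb E\bigl[\mathbf 1\{\gamma<s\}\,e^{K-5\lambda\gamma}\bigr]\le1.\tag{9}$$

Reweight each outcome $y_e$ by $e^{c(e)-\lambda h(y_e)}$. This gives a new product law and leaves the conditional laws of small outcomes unchanged. If $c(e)=\infty$, we keep the original law of $y_e$. Runs that execute such an element have $\gamma\ge s$ and contribute nothing to (9).

Only the last executed outcome can be large. Let $\bar h$ be its $h$-value, and let $\mathcal B$ be the small outcomes observed in the last segment started. Both $\bar h$ and $G(\mathcal B)$ are at most $\gamma$ when $\gamma<s$. So the left side of (9) is at most the mean, under the new law, of

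$$\exp\Bigl((1-\delta/u)\sum d-2\lambda\bar h-2\lambda G(\mathcal B)\Bigr).\tag{10}$$

Condition on the position of the first large outcome in the whole list, or on there being none. Truncate the list just before that position. The remaining outcomes are independent, with their conditional small laws.

For the segments $\mathcal T$ of the truncated list, the factors $\exp(\rho(\mathcal T)-2\lambda G(y_{\mathcal T}))$ are independent and have mean one. By optional stopping, their product over the executed segments has mean one. This product dominates (10), for three reasons:

- Each executed segment before the last is closed and caused no trigger. Hence $2\lambda G(y_{\mathcal T})<2\lambda\delta\le(\delta/u)\rho(\mathcal T)$.
- The gain of the last segment's small outcomes appears in (10).
- An element with a large outcome has $d\le2\lambda\delta\le2\lambda\bar h$.

This proves (9).

**The event-triggered policy.** An unblocked run with $Z<s$ reaches $\Theta(\mathcal S)\le\Phi/4$, so (8) applies.

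If $\lambda\delta\le1/2$, then (3) gives $w'\le c+0.8d\le c+(1-\delta/u)d$. Otherwise, (3) gives $(1-\delta/u)w'\le c+(1-\delta/u)d$. In that case $\sum w'\le W\le8L$ and $\delta\le u/(4\sqrt L)$, so

$$(\delta/u)\sum w'\le8L\delta/u\le u/(2\delta)\le\lambda u.$$

In both cases the values $K$ sum to at least $L+\Phi/2-\lambda u$. The gains $\gamma$ sum to $Z$. Applying (9) plan by plan bounds the probability in (i) by

$$\exp(5\lambda s+\lambda u-L-\Phi/2)\le e^{-L-2}.$$

**The scheduled policy.** Suppose that $\lambda s\le1/2$. The preceding argument applies to a single plan with $\delta=s$, since this case did not use $\delta\le u/(4\sqrt L)$. Executing that plan in full can only increase the utility.

Now suppose that $\lambda s>1/2$. A plan with gain $\gamma<s$ has no large outcome, and the values $G(y_{\mathcal T})$ of its segments sum to at most $m\gamma$. By independence,

$$\mathbb E\Bigl[\mathbf 1\{\gamma<s\}\exp\Bigl(\sum(c+d)-2m\lambda\gamma\Bigr)\Bigr]\le1.$$

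An unblocked run with $Z<s$ either satisfies (8), or closes $rm$ segments and so has $\sum d\ge2\lambda urm\ge8L\ge W$. In both cases $\sum(c+d)\ge L+\Phi/2$. Moreover,

$$2m\lambda s\le\frac{8Ls}{ru}+2\lambda s\le\frac u{2s}+\frac{\lambda u}4\le2\lambda u.$$

The probability in (i) is therefore at most $\exp(2\lambda u-L-\Phi/2)\le e^{-L-2}$. ∎

### Proof of Theorem 2

Fix $u$, and let $s$ be the target of the chosen policy type. Let $\tau=CJ^3u$ for a sufficiently large absolute constant $C$, and let $\pi^\star$ satisfy $D_{\pi^\star}(\tau)<\alpha$. We find a policy that satisfies (6). Then (7), with $\kappa=\tau/s$, gives the two stated ratios.

**Two fixed sets.** Use the definitions of Section V-A with $\mathcal R=\emptyset$ and $\delta=s$. Then $c(e)=-\ln\Pr[F(y_e)<s]$.

For a rate $\mu$, build a base $\mathcal S$ by repeatedly adding an available element that maximizes $c(e)+d(e)/2$, with $\mathcal T$ equal to the current set. Let $E=c(\mathcal S)+\rho(\mathcal S)$. Then

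$$\mathbb E\bigl[\mathbf 1\{Z<s\}e^{-\mu Z}\bigr]\le e^{-E}.\tag{11}$$

Order any other base as in Lemma 1(a), and evaluate $d(o_i)$ at step $i$. The greedy rule gives

$$\sum_i\bigl(c(o_i)+d(o_i)/2\bigr)\le c(\mathcal S)+\rho(\mathcal S)/2.\tag{12}$$

We build one set with $\mu=\lambda_J$ and one with $\mu=1/s$. Each is a one-plan policy of either type. If either is safe at $s$, we are done. Assume that neither is.

**The initial certificate.** For $\mu=\lambda_J$, (11) gives $E<L+\lambda_Js\le2^{J-1}$. Lemma 3 and (12) give $W_{x_{\mathcal S}}(\lambda_J)\le2E\le8L$, with offset $\rho(\mathcal S)/\lambda_J\le u$.

Merge this certificate with $(0,x^\emptyset)$, and call the result $(b,x)$. It has $W_x(\lambda_j)\le8L$ for all $j\le J$.

**Refinement.** Consider $j=0,\dots,J$ in turn. While $W_x(\lambda_j)>L+8\cdot2^j$, examine the policy of Section V-A with $\lambda=\lambda_j$.

If it is blocked with probability at most $e^{-L}/2$, then Lemma 4(i) shows that it is safe, and we are done. Otherwise, merge in the certificate from a blocked run. This multiplies $\Phi$ by at most $1-1/(4J+4)$ and adds at most $2u$ to the offset.

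Each rate needs $O(J^2)$ merges, and merging never increases a weight. So either we find a safe policy, or we obtain (2) with $b=O(J^3)u$.

**The remaining case.** Consider the fixed set $\mathcal S$ built with $\mu=1/s$. By (11), it has $D(s)\le e^{-E}$, and hence $E<L$.

Suppose that $\rho(\mathcal S)\ge76$. Since $x\le x^\emptyset$, (12) gives $W_x(0)\le E-\rho(\mathcal S)/2<L-38$. Applying (4) conditionally on $x(y_e)<\infty$ gives $w_{x,\lambda_0}\le(w_{x,0}+w_{x,\lambda_2})/2$. By (2),

$$W_x(\lambda_0)\le\tfrac12\bigl((L-38)+(L+32)\bigr)=L-3.$$

This contradicts Lemma 2(i).

Thus $\rho(\mathcal S)<76$. Take the certificate $(b_0,x_0)=(s\rho(\mathcal S),x_{\mathcal S})$ and merge it into $(b,x)$, which adds at most $10u$ to the offset. Since $\lambda_0/\mu\le1/8$, Lemma 3 and (12) give

$$W_{x_0}(\lambda_0)+\lambda_0b_0\le c(\mathcal S)+\rho(\mathcal S)/2+\rho(\mathcal S)/8\le E.$$

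Lemma 2(ii) now gives $D_{\pi^\star}(\tau)\ge e^{-E}$. So $\mathcal S$ satisfies (6).

**Computational time.** Use the grid for $\tau$ from Section IV-A. The construction examines $M=O(J^3\log(2\Gamma/\epsilon))$ policies in total. Simulate each one $O(\alpha^{-1}\log(2M/\zeta))$ times.

If a simulated run is blocked, use it to refine the certificate. Otherwise, keep the policy and move to the next $\tau$. With probability at least $1-\zeta/2$, every kept policy is blocked with probability at most $e^{-L}/2$. Choose among the kept policies and the fixed sets as in Theorem 1. Every planning step uses polynomially many oracle calls and maximum-weight base computations. ∎

### Proof of Theorem 3

Let $A=\log_2(1/\alpha)$. Put $q=1$ for (i) and $q=r$ for (ii). Use

$$N=\Bigl\lfloor\sqrt{\frac{A}{6q\log_22A}}\Bigr\rfloor\ \text{demands},\qquad R=\lceil A+N\log_22A\rceil+1\ \text{vehicles}.$$

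Every arrival utility is an independent fair bit. We may assume that $N\ge1$ and $R\ge2r$, since otherwise the claims hold on any instance with $\mathrm{OPT}>0$, for a suitable constant. Then $R\le2A$, and

$$R-A\le3N\log_22A\le\frac{R}{2qN}.\tag{13}$$

**The adaptive optimum.** Send the vehicles one at a time, each to a demand that is still unserved. Then $\Pr[Z<N]\le2^{-R}R^N\le\alpha/2$. By (1), $\mathrm{OPT}\ge N/2$.

**Forcing a bad run.** We mark some elements as *free* before their outcomes are seen. Consider the event that every executed element that is not free has outcome 0. Suppose that every run in this event executes at most $R-R/(2qN)$ such elements. Then the event has probability at least $2^{-R+R/(2qN)}$, which is at least $\alpha$ by (13). The policy's CVaR is therefore at most its largest utility on this event.

**Event-triggered policies.** Cut each plan into consecutive blocks of length $\lfloor R/(2r)\rfloor$, the last possibly shorter. In each block, mark as free the elements of a most frequent demand.

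In each plan, at most one started block is short or unfinished. Such blocks contain at most $R/2$ executed elements in total. If $U\le R$ elements are executed, at least $(U-R/2)/N$ of them are free. So at most $R-R/(2N)$ are not free.

At most $5r$ blocks are started, and each serves at most one demand on our event. Hence $\mathrm{CVaR}_\alpha\le5r\le(10r/N)\,\mathrm{OPT}$, which proves (i).

**Scheduled policies.** Follow the run on which all outcomes are 0. If it uses at most $R/2$ vehicles, mark nothing. Otherwise, one of its plans contains at least $R/(2r)$ vehicles, and at least $R/(2rN)$ of those go to a single demand. Mark exactly those elements as free.

On our event, this plan is reached and executed in full. So at most $R-R/(2rN)$ executed elements are not free, and at most one demand is served. Hence $\mathrm{CVaR}_\alpha\le1\le(2/N)\,\mathrm{OPT}$, which proves (ii). ∎

## References

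[1] L. Zhou and P. Tokekar, "Risk-aware submodular optimization for multi-robot coordination," arXiv:2003.10492.

[2] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, 2000.

[3] T. Maehara, "Risk averse submodular utility maximization," *Oper. Res. Lett.*, 2015.

[4] N. Ohsaka and Y. Yoshida, "Portfolio optimization for influence spread," *WWW*, 2017.

[5] B. Wilder, "Risk-sensitive submodular optimization," *AAAI*, 2018.

[6] T. Soma and Y. Yoshida, "Online risk-averse submodular maximization," arXiv:2105.09838.

[7] A. Asadpour and H. Nazerzadeh, "Maximizing stochastic monotone submodular functions," *Management Sci.*, 2016.

[8] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *J. Artif. Intell. Res.*, 2011.

[9] S. Tang, "Robust adaptive submodular maximization," arXiv:2107.11333.

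[10] A. Agarwal, S. Assadi, and S. Khanna, "Stochastic submodular cover with limited adaptivity," *SODA*, 2019.

[11] R. Ghuge, A. Gupta, and V. Nagarajan, "The power of adaptivity for stochastic submodular cover," *ICML*, 2021.

[12] H. Esfandiari, A. Karbasi, and V. Mirrokni, "Adaptivity in adaptive submodularity," *COLT*, 2021.

[13] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Sci.*, 1972.

[14] J. Kleinberg, Y. Rabani, and É. Tardos, "Allocating bandwidth for bursty connections," *SIAM J. Comput.*, 2000.

[15] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[16] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Comm. Math. Phys.*, 1971.

[17] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I," *J. Multivariate Anal.*, 1980.
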